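# A Capacity Test and Order-Optimal Inputs for Affine Learning of Wiener Models from One Trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vakili, Mazo and Mohajerin Esfahani showed that their optimal affine estimator cannot learn a Fourier output map from one trajectory of a drifting linear system, whatever the input. We ask which bases can be learned, and how fast. For integrator dynamics, we determine the optimal error up to a constant factor for every bounded basis, process-noise law and horizon. It is the reciprocal of a sum of capacities over dyadic times, and a single randomized input attains it. For general time-invariant dynamics with Gaussian noise, we study an explicit series formed from the means of the basis functions. This series decides consistency for all bases exactly when the state matrix has no eigenvalue on the unit circle, and it then gives the optimal error as well. For one basis function it always decides consistency. As an application, the best attainable Fourier error floor has order $\sigma^{4/3}$ in the drift level $\sigma$. Finally, for compactly supported bases and a planar integrator, no estimator of any kind is consistent under any open-loop input.

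## 1. Introduction

A vehicle that maps its surroundings by dead reckoning becomes less certain of its position with every step. Its measurements are blurred, and they are also correlated, because successive measurements share nearly the same position error. Vakili, Mazo and Mohajerin Esfahani [13] describe this situation by a Wiener model with known linear dynamics and an unknown output map in the span of a given basis. They express the optimal affine estimator through the means and covariances of the basis along the trajectory, called dynamic basis statistics (DBS). They also design inputs by local minimization of its error.

Their negative result [13, Prop. 4.2] is that a Fourier basis leaves an error floor under every input when the dynamics are not stable and the process noise is Gaussian. Their positive result [13, Prop. 4.3] uses infinitely many independent trajectories. The sequel [14] develops nonlinear estimators and evaluates them numerically. It is therefore natural to ask which bases one trajectory suffices for, and what error the best input achieves.

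With white errors, consistency of linear regression is decided by divergence of the information matrix [5], and optimal designs can be described by signed measures [7]. Design theory for correlated errors [4, 12] starts from a prescribed covariance kernel. Here the covariance depends jointly on time, on the input and on the basis. The active-learning guarantees in [11, 15] assume that the state is observed.

The closest criterion we know is that of Harris and Keane [8]. They show that a bias present at the hidden renewal times of a Markov chain is detectable when the squared renewal probabilities are not summable; see also [10]. This corresponds to one indicator function and no input. Our main criterion has the form of Wiener's test in potential theory [9]. Its proof uses Elfving's signed designs [7], smoothing by dither [16], and a variance inequality for symmetric statistics [3, 6].

**Contributions.**

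- **Capacity test.** For integrator dynamics, we find the value of the active-learning problem up to a constant that depends on neither the horizon nor the process-noise law. We also identify all learnable linear functionals (Theorem 3.1).
- **Sharp exponents for one function.** The optimal error then lies between $S_T^{-1}$ and $S_T^{-1/2}$ for an explicit series $S_T$. For Gaussian noise the second bound improves to $S_T^{-2/3}$ (Theorem 3.3).
- **Spectral dichotomy.** For Gaussian time-invariant systems, the DBS means decide consistency for all bases if and only if no eigenvalue lies on the unit circle (Theorem 4.1). Exponentially unstable systems are included.
- **Inconsistency of all estimators.** For localized bases in the plane, removing the affine restriction does not remove the floor (Theorem 5.1).

**Organization.** Section 2 states the problem. Sections 3 and 4 treat integrator and general dynamics, and Section 5 treats nonlinear estimators. Each ends with its proofs. Section 6 evaluates the criteria on examples and establishes sharpness.

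**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the supremum norm, and $\|\nu\|$ for the total variation of a signed measure. For a random vector, $\operatorname{Var}Y=\mathbb E|Y-\mathbb EY|^2$. The dyadic times are $\mathbb D=\{1,2,4,\dots\}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants. If $Q$ is the square of a seminorm on $\mathbb R^p$, we put
$$
Q^\circ(\ell)=\sup_{\vartheta\ne0}\frac{\langle\ell,\vartheta\rangle^2}{|\vartheta|^2+Q(\vartheta)},
\qquad\text{so that}\qquad
\sum_{i=1}^pQ^\circ(e_i)\asymp\frac1{1+\min_{|\vartheta|=1}Q(\vartheta)}.
$$

## 2. Problem Description

Consider
$$
x_t=Ax_{t-1}+Bu_{t-1}+w_t,\qquad y_t=\langle\phi(x_t),\theta\rangle+v_t,\qquad t=1,\dots,T .
$$
The initial state $x_0\in\mathbb R^n$ is known and $(A,B)$ is controllable. The basis $\phi:\mathbb R^n\to\mathbb R^p$ is Borel, with $\|\phi\|_\infty\le L$. The $w_t$ are i.i.d. The $v_t$ are centred and uncorrelated, with variance $\sigma_v^2>0$. The parameter $\theta$ has mean $\mu_\theta$ and covariance $\Sigma_\theta\succ0$. These three sources of randomness are independent.

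Write $x_t=d_t+X_t$, where $d_t$ is determined by the input and $X_t=\sum_{s\le t}A^{t-s}w_s$ is the drift. Let $\mathcal F_t=\sigma(w_1,\dots,w_t)$. Let $\Sigma_T(u)$ be the error covariance of the optimal affine estimator of [13, Thm. 3.2], and put
$$
J_T^\star=\inf_u\operatorname{tr}\Sigma_T(u).
$$
A functional $\ell\in\mathbb R^p$ is *learnable* if $\ell^\top\Sigma_T(u)\ell\to0$ for some input sequence. The *basis is learnable* if $\operatorname{tr}\Sigma_T(u)\to0$ for some input sequence.

**Remark 2.1 (Admissible inputs).** Inputs are open-loop and unconstrained, as in [13, Prop. 4.2]. Those constructed below may have growing amplitude. A *random input* is drawn in advance, independently of everything else, and is known to the estimator. A bound on its expected error holds for some deterministic input at each horizon. Since the error is nonincreasing in $T$, almost every realization is consistent if the expected error tends to zero.

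**Problem 1 (Learnability from one trajectory).** Characterize the learnable bases and functionals, and determine the order of $J_T^\star$.

**Definition 1 (Peak DBS mean).** Let $\mu_t(z)=\mathbb E\phi(z+X_t)$, and define
$$
m_t(\vartheta)=\sup_z|\langle\vartheta,\mu_t(z)\rangle|,\qquad
\bar m_t=\|\mu_t\|_\infty,\qquad
S_T(\vartheta)=\sum_{t\le T}m_t(\vartheta)^2 .
$$
For a square-integrable random vector $Z$, put $m_t(Z)=\sup_z|\mathbb E\langle Z,\phi(z+X_t)\rangle|$.

Both $m_t(\vartheta)$ and $\bar m_t$ are nonincreasing, because $X_{t+1}$ is a copy of $X_t$ plus the independent vector $A^tw_1$. In Sections 2 and 3, implicit constants depend only on $p,L,\mu_\theta,\Sigma_\theta,\sigma_v$.

**Lemma 2.2 (Basic reductions).** Put
$$
\mathcal E_T(\ell,u)=\min_{c\in\mathbb R^T}\Big\{|c|^2+\mathbb E\Big|\sum_tc_t\phi(x_t)-\ell\Big|^2\Big\}.
$$

(i) We have $\ell^\top\Sigma_T(u)\ell\asymp\mathcal E_T(\ell,u)$.

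(ii) For every square-integrable $Z$,
$$
\langle\ell,\mathbb EZ\rangle^2\le\mathcal E_T(\ell,u)\Big(\mathbb E|Z|^2+\sum_{t\le T}m_t(Z)^2\Big).
$$
In particular, $\mathcal E_T(\ell,u)\ge S_T^\circ(\ell)$.

(iii) In each nonempty bounded set $\mathcal A_k\subset\mathbb R^p$ one can select points $a_{k1},\dots,a_{kp}$, depending only on that set, such that for any finite family of these sets
$$
\min_\beta\Big\{|\beta|^2+\Big|\sum_{k,i}\beta_{ki}a_{ki}-\ell\Big|^2\Big\}\le4p\,Q^\circ(\ell),
\qquad Q(\vartheta)=\sum_k\sup_{a\in\mathcal A_k}\langle a,\vartheta\rangle^2 .
$$

(iv) If the squared seminorms $Q_T$ increase to $Q_\infty$, then $Q_T^\circ(\ell)\to0$ exactly when $\ell$ is orthogonal to the subspace $\{Q_\infty<\infty\}$.

### 2.1. Technical Proofs

*Proof of Lemma 2.2.* Let $\Delta=\sum_tc_t\phi(x_t)-\ell$.

(i) As an estimator of $\langle\ell,\theta\rangle$, the statistic $c_0+\sum_tc_ty_t$ has mean squared error
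$$
\mathbb E[\Delta^\top\Sigma_\theta\Delta]+\mathbb E(c_0+\langle\mu_\theta,\Delta\rangle)^2+\sigma_v^2|c|^2 .
$$
Drop the middle term for the lower bound, and take $c_0=0$ for the upper bound.

(ii) Apply Cauchy–Schwarz to $\langle\ell,\mathbb EZ\rangle=\sum_tc_t\mathbb E\langle Z,\phi(x_t)\rangle-\mathbb E\langle Z,\Delta\rangle$.

(iii) We use a barycentric spanner [2]. Choose in $\mathcal A_k$ a basis of its span whose determinant has at least half the supremal absolute value, and repeat points if necessary. By Cramer's rule, every element of $\mathcal A_k$ has coefficients bounded by $2$ in this basis. Hence $Q\le4pQ_0$, where $Q_0(\vartheta)=\sum\langle a_{ki},\vartheta\rangle^2$. The minimum in (iii) equals $\ell^\top(I+\sum a_{ki}a_{ki}^\top)^{-1}\ell=Q_0^\circ(\ell)$.

(iv) Necessity is immediate. Conversely, suppose that unit vectors $\vartheta_T$ satisfy $\langle\ell,\vartheta_T\rangle^2\ge\varepsilon(1+Q_T(\vartheta_T))$ for all $T$. By continuity and monotonicity, any limit point $\vartheta$ satisfies $Q_\infty(\vartheta)\le|\ell|^2/\varepsilon$ and $\langle\ell,\vartheta\rangle\ne0$. ∎

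## 3. Integrator Dynamics

In this section $A=I$, as in the robot example of [13]. Controllability makes $B$ surjective, so the sequence $(d_t)$ can be chosen freely. The law of $w_t$ is arbitrary and need not have a density or any moments.

### 3.1. The capacity test

For a finite signed measure $\nu$ on $\mathbb R^n$, write $\phi_\nu(x)=\int\phi(z+x)\,\nu(dz)$.

**Definition 2 (Basis capacity).** Define
$$
\operatorname{cap}_t(\vartheta)=\sup_{\nu\ne0}\frac{\langle\vartheta,\mathbb E\phi_\nu(X_t)\rangle^2}{\|\nu\|^2/t+\operatorname{Var}\phi_\nu(X_t)},
\qquad
C_T(\vartheta)=\sum_{t\in\mathbb D,\ t\le T}\operatorname{cap}_t(\vartheta).
$$

To interpret this, suppose that $t$ measurements are taken at offsets drawn from $|\nu|$ and combined with the signs of $\nu$. The first term in the denominator is the noise that averages out. The second is the error caused by the drift that these measurements share. The capacity involves only the law of the state at one instant.

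**Theorem 3.1 (Capacity test).**

(i) Every input satisfies $\ell^\top\Sigma_T(u)\ell\gtrsim C_T^\circ(\ell)$ for all $\ell$ and $T$.

(ii) There is a random input, depending on neither $\ell$ nor $T$, such that $\mathbb E[\ell^\top\Sigma_T(u)\ell]\lesssim C_T^\circ(\ell)$ for all $\ell$ and $T$.

(iii) Consequently,
$$
J_T^\star\asymp\frac1{1+\min_{|\vartheta|=1}C_T(\vartheta)} .
$$
The learnable functionals form the orthogonal complement of $\{C_\infty<\infty\}$. The basis is learnable if and only if $\sum_k\operatorname{cap}_{2^k}(\vartheta)=\infty$ for every $\vartheta\ne0$.

The following bounds are often enough to evaluate the test.

**Lemma 3.2 (Capacity bounds).** For every square-integrable $Z$ with $\mathbb EZ=\vartheta$,
$$
\frac{t\,m_{2t}(\vartheta)^2}{1+t\,\bar m_t^2}\le\operatorname{cap}_t(\vartheta)\le\operatorname{Var}Z+t\,m_t(Z)^2 .
$$

### 3.2. A single basis function

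For $p=1$, correlations can slow learning by a limited amount, but they cannot prevent it.

**Theorem 3.3 (Sharp exponents).** Let $p=1$ and $S_T=\sum_{t\le T}\bar m_t^2$. Then
$$
(1+S_T)^{-1}\lesssim J_T^\star\lesssim(1+S_T)^{-1/2}.
$$
For nondegenerate Gaussian process noise, the exponent $1/2$ can be replaced by $2/3$. None of the three exponents can be improved. In particular, the basis is learnable if and only if $S_\infty=\infty$.

### 3.3. Technical Proofs

We use the following inequality [3]. If $F$ is a square-integrable function of $X_t$, then
$$
\operatorname{Var}\mathbb E[F\mid\mathcal F_s]\le\frac st\operatorname{Var}F,\qquad 0\le s\le t. \tag{1}
$$
Indeed, $F$ is symmetric in $w_1,\dots,w_t$. In its Hoeffding decomposition [6], conditioning retains a fraction $\binom sq/\binom tq\le s/t$ of the variance at each order $q\ge1$.

*Proof of Theorem 3.1.* (i) Fix an input and weights $c_t$, with $c_t=0$ for $t>T$. Put
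$$
W=\sum_tc_t\phi(x_t),\qquad U_s=\mathbb E\Big[\sum_{t\ge s}c_t\phi(x_t)\Bigm|\mathcal F_s\Big].
$$
The variable $U_s$ is a function of $X_s$, and the $s$-th martingale increment of $W$ is $U_s-\mathbb E[U_s\mid\mathcal F_{s-1}]$. Inequality (1) therefore gives
$$
\operatorname{Var}W\ge\sum_s\frac{\operatorname{Var}U_s}{s}.
$$
Let $s_k$ minimize $\operatorname{Var}U_s$ over the integers in $[2^k,2^{k+1})$. Then $s_0=1$ and $\sum_k\operatorname{Var}U_{s_k}\le2\operatorname{Var}W$.

We cut the estimator at these times by setting
$$
\nu_k=\sum_{s_k\le t<s_{k+1}}c_t\operatorname{Law}(d_t+X_{t-2^k}).
$$
This measure vanishes if $2^k>T$. It satisfies
$$
\phi_{\nu_k}(X_{2^k})=\mathbb E[U_{s_k}-U_{s_{k+1}}\mid\mathcal F_{2^k}],
\qquad
\|\nu_k\|^2\le3\cdot2^k\sum_{s_k\le t<s_{k+1}}c_t^2 .
$$
It follows that $\sum_k\mathbb E\phi_{\nu_k}(X_{2^k})=\mathbb EW$ and
$$
\sum_k\Big(2^{-k}\|\nu_k\|^2+\operatorname{Var}\phi_{\nu_k}(X_{2^k})\Big)\le3|c|^2+8\operatorname{Var}W .
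$$
Definition 2 and Cauchy–Schwarz give $\langle\vartheta,\mathbb EW\rangle^2\le8C_T(\vartheta)(|c|^2+\operatorname{Var}W)$. Writing $\ell=\mathbb EW+(\ell-\mathbb EW)$, we obtain
$$
\langle\vartheta,\ell\rangle^2\le8\big(|\vartheta|^2+C_T(\vartheta)\big)\big(|c|^2+\mathbb E|W-\ell|^2\big).
$$
Thus $\mathcal E_T(\ell,u)\ge C_T^\circ(\ell)/8$, and Lemma 2.2(i) applies.

(ii) Let $\mathcal A_k$ be the set of vectors $\mathbb E\phi_\nu(X_{2^k})$ with $2^{-k}\|\nu\|^2+\operatorname{Var}\phi_\nu(X_{2^k})=1$. This set is bounded, and $\operatorname{cap}_{2^k}(\vartheta)=\sup_{a\in\mathcal A_k}\langle a,\vartheta\rangle^2$. Select the points $a_{ki}$ of Lemma 2.2(iii), with corresponding measures $\nu_{ki}$.

Let $I_k$ be the set of integers in $(2^{k-1},2^k]$. Independently for each $t\in I_k$, draw

- an index $i_t$ uniformly from $\{1,\dots,p\}$;
- an offset $z_t$ from $|\nu_{ki_t}|/\|\nu_{ki_t}\|$;
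- a dither $\eta_t$ with the law of $X_{2^k-t}$.

Set $d_t=z_t+\eta_t$. This defines the input.

Given coefficients $\beta_{ki}$ for $2^k\le T$, use the weights
$$
c_t=\frac p{|I_k|}\,\beta_{ki_t}\|\nu_{ki_t}\|\,\frac{d\nu_{ki_t}}{d|\nu_{ki_t}|}(z_t),\qquad t\in I_k,
$$
and weight zero at the remaining times. Then $\mathbb E|c|^2\le2p|\beta|^2$.

Conditionally on the process noise, the terms of $W=\sum_tc_t\phi(x_t)$ are independent. The conditional variance of $W$ is therefore at most $2pL^2|\beta|^2$. Its conditional mean is $\sum_kH_k$, where
$$
H_k=\frac1{|I_k|}\sum_{t\in I_k}\mathbb E[G_k\mid\mathcal F_t],\qquad
G_k=\sum_i\beta_{ki}\phi_{\nu_{ki}}(X_{2^k}).
$$
Here $\mathbb EH_k=\sum_i\beta_{ki}a_{ki}$ and $\operatorname{Var}H_k\le\operatorname{Var}G_k\le b_k^2$, with $b_k^2=p\sum_i\beta_{ki}^2$.

For $j<k$, the variable $H_j$ is $\mathcal F_{2^j}$-measurable. By (1), $\mathbb E[H_k\mid\mathcal F_{2^j}]=\mathbb E[G_k\mid\mathcal F_{2^j}]$ has variance at most $2^{j-k}b_k^2$. Hence
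$$
\operatorname{Var}\sum_kH_k\le\sum_{j,k}2^{-|j-k|/2}b_jb_k\le6p|\beta|^2 .
$$
Altogether,
$$
\mathbb E\,\mathcal E_T(\ell,u)\le p(8+2L^2)|\beta|^2+\Big|\sum\beta_{ki}a_{ki}-\ell\Big|^2 .
$$
Minimizing over $\beta$ by Lemma 2.2(iii) proves (ii).

(iii) Sum (i) and (ii) over $\ell=e_1,\dots,e_p$. The learnability statements follow from Lemma 2.2(iv) and Remark 2.1. ∎

*Proof of Lemma 3.2.* For the lower bound, take $\nu=\operatorname{Law}(z+X_t)$, so that $\phi_\nu=\mu_t(z+\cdot)$. For the upper bound, note that
$$
|\langle\vartheta,\mathbb E\phi_\nu(X_t)\rangle|\le\|\nu\|\,m_t(Z)+\big(\operatorname{Var}Z\,\operatorname{Var}\phi_\nu(X_t)\big)^{1/2},
$$
and apply Cauchy–Schwarz. ∎

*Proof of Theorem 3.3.* The lower bound follows from Lemma 2.2. Put $N(\tau)=\tau\bar m_\tau^2$, so that $S_T\le\sum_{\tau\in\mathbb D,\,\tau\le T}N(\tau)$. Call a dyadic $\tau\ge2$ *regular* if $0<\bar m_{\tau/2}\le2\bar m_\tau$. Every other dyadic $\tau\ge2$ has $N(\tau)\le N(\tau/2)/2$. Therefore
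$$
\sum_{\tau\le T\ \text{regular}}N(\tau)\ge S_T/2-L^2 . \tag{2}
$$

Fix a regular $\tau$ and a dyadic $t\le\tau/2$, and take $\nu=\operatorname{Law}(z+X_{\tau-t})$. Then $\phi_\nu(X_t)=\mathbb E[F\mid\mathcal F_t]$, where $F=\mu_{\tau/2}(z+X_{\tau/2})$ has mean $\mu_\tau(z)$ and is bounded by $2\bar m_\tau$. Let $z$ run through a maximizing sequence for $|\mu_\tau|$. By (1),
$$
\operatorname{cap}_t(1)\ge\Big(\frac{\tau}{tN(\tau)}+4\Big(\frac{2t}\tau\Big)^q\Big)^{-1} \tag{3}
$$
with $q=1$.

For Gaussian noise, (3) holds with $q=2$. Conditioning multiplies the variance of the $j$-th Hermite component of $F$ by $(2t/\tau)^j$. The first component is $\langle\nabla\mu_\tau(z),X_{\tau/2}\rangle$. It tends to zero along the maximizing sequence, because $\mu_\tau$ has a bounded Hessian.

Let $t$ be the smallest dyadic integer not below
$$
t^*=\tfrac\tau2\min\{1,N(\tau)^{-1/(q+1)}\}.
$$
Since $N(\tau)\le L^2\tau$, we have $t^*\gtrsim1$ and hence $t\asymp t^*$. Then (3) gives $\operatorname{cap}_t(1)\gtrsim\psi(N(\tau))$, where $\psi(x)=\min\{x,x^{q/(q+1)}\}$.

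Doubling $\tau$ multiplies $t^*$ by at least $\sqrt2$, so each $t$ arises from boundedly many $\tau$. As $\psi$ is increasing and subadditive, (2) yields $1+C_T(1)\gtrsim(1+S_T)^{q/(q+1)}$. Theorem 3.1 gives the upper bounds and the learnability criterion. Sharpness is proved in Benchmarks 1–3 of Section 6. ∎

## 4. General Time-Invariant Dynamics

Now $A$ is arbitrary and $w_t\sim\mathcal N(0,\Sigma_w)$ with $\Sigma_w\succ0$. The drift has covariance $V_t=\sum_{j<t}A^j\Sigma_w(A^j)^\top$. Implicit constants may also depend on $A$ and $\Sigma_w$.

### 4.1. When the DBS means suffice

**Theorem 4.1 (Spectral dichotomy).**

(i) Suppose that $A$ has no eigenvalue of modulus one. Then one random input satisfies $\mathbb E[\ell^\top\Sigma_T(u)\ell]\lesssim S_T^\circ(\ell)$ for all $\ell$ and $T$. Hence
$$
J_T^\star\asymp\frac1{1+\min_{|\vartheta|=1}S_T(\vartheta)},
$$
and the basis is learnable if and only if $S_\infty(\vartheta)=\infty$ for all $\vartheta\ne0$.

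(ii) Suppose that $A$ has an eigenvalue of modulus one. Then there is a bounded basis with $p=2$ that is not learnable, although $S_\infty(\vartheta)=\infty$ for all $\vartheta\ne0$.

(iii) For every $A$, one random input satisfies $\mathbb E[\ell^\top\Sigma_T(u)\ell]\lesssim\widetilde S_T^{\,\circ}(\ell)$ for all $\ell$ and $T$, where $\widetilde S_T(\vartheta)=\sum_{t\le T}m_{t^2}(\vartheta)^2$.

(iv) For every $A$, some nonzero functional is learnable if and only if $\sum_t\bar m_t^2=\infty$. For $p=1$, this decides whether the basis is learnable.

Thus an exponentially unstable mode matters only through the blurring that it causes. If $p\ge2$ and $A\ne I$ has eigenvalues on the unit circle, we do not obtain a matching formula for $J_T^\star$. In that case Lemma 2.2(ii) and part (iii) bound it from both sides.

The inputs use a dither that gives the state the covariance it would have at a later time. Put $\chi=1$ if $A$ has an eigenvalue of modulus one, and $\chi=0$ otherwise.

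**Lemma 4.2 (Decorrelation by dither).** There is an integer $K$ with the following property. Let $\tau_t\ge t$ be integers and let $z_t\in\mathbb R^n$. Let $\eta_t\sim\mathcal N(0,V_{2K\tau_t}-V_t)$ be independent of one another and of the process noise. Then $Y_t=\phi(z_t+\eta_t+X_t)$ has mean $\mu_{2K\tau_t}(z_t)$, and for all deterministic weights
$$
\operatorname{Var}\sum_{t\le T}c_tY_t\lesssim\sum_{t\le T}c_t^2\Big(1+\chi\,\frac{t^2\bar m_{\tau_t}^2}{\tau_t}\Big).
$$

### 4.2. Technical Proofs

*Proof of Lemma 4.2.* The formula for the mean is immediate. Let $E_s,E_c,E_u$ be the spectral subspaces of $A$ for moduli below, equal to and above one. Let $\Pi$ project onto $E_c\oplus E_u$ along $E_s$. Fix $\rho\in(0,1)$ such that $A^r$ on $E_s$ and $A^{-r}$ on $E_u$ have norm $O(\rho^r)$.

Write $\mathsf G_V$ for convolution with $\mathcal N(0,V)$. If $yy^\top\preceq\varepsilon^2V$, then $\mathcal N(0,yy^\top/\varepsilon^2)$ is a convolution factor of $\mathcal N(0,V)$. Differentiating this factor gives
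$$
\|\partial_y\mathsf G_Vf\|_\infty\le\varepsilon\|f\|_\infty . \tag{4}
$$

*Step 1: a reachability estimate.* Let $b\in E_c\oplus E_u$ with $|b|\le1$, and let $k\ge n$ and $0\le r\le k$. We claim that
$$
(A^rb)(A^rb)^\top\preceq C\varepsilon_k^2\,(V_{2k}-V_k),\qquad \varepsilon_k=\chi k^{-1/2}+\rho^k . \tag{5}
$$
By Cauchy–Schwarz, it suffices to write $A^rb=\sum_{k\le j<2k}A^jg_j$ with $\sum|g_j|^2\lesssim\varepsilon_k^2$. For $b\in E_u$, use only the index $j=2k-1$.

For $b\in E_c$, write $A=DU$ on $E_c$, with commuting factors, $D$ semisimple and $U$ unipotent. All integer powers of $D$ are bounded. Every polynomial $P$ of degree below $n$ satisfies
$$
P(r)^2\lesssim k^{-1}\sum_{k\le j<2k}P(j)^2 ,
$$
because, after rescaling by $k$, the quadratic forms on the right are positive definite and converge to $\int_1^2P^2$. By duality there are weights with $\sum\alpha_j^2\lesssim1/k$ and $\sum\alpha_jP(j)=P(r)$ for all such $P$. Since $U^j$ is polynomial in $j$ of degree below $n$, the choice $g_j=\alpha_jD^{r-j}b$ works. This proves (5).

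Put $\Gamma_t=\Pi V_t\Pi^\top$. Sum (5) over $r<\tau$ and over the columns of $\Pi\Sigma_w^{1/2}$, and then project. This gives $\Gamma_\tau\preceq C(\tau/k)\Gamma_{2k}$ for $k\ge\max\{\tau,n\}$. We can therefore fix $K\ge2n$ such that $2\Gamma_\tau\preceq\Gamma_{K\tau}$ for all $\tau$.

*Step 2: a gradient bound.* Fix $1\le r<t$, and write $\tau=\tau_t$ and $k=K\tau$. We first show that
$$
\|\mathsf G_{V_r+V_k-V_t}\phi\|_\infty\le\bar m_\tau+C\rho^r . \tag{6}
$$
Since $V_r\succeq\Sigma_w$, the function $\mathsf G_{V_r}\phi$ is Lipschitz, uniformly in $r$. Gaussian vectors with covariances $V_k-V_t$ and $V_\tau-V_r$ have stable components of mean norm $O(\rho^r)$. Replacing these vectors by their images under $\Pi$ therefore costs $O(\rho^r)$. The projected covariances satisfy $\Gamma_k-\Gamma_t\succeq\Gamma_\tau\succeq\Gamma_\tau-\Gamma_r$. Further smoothing cannot increase a supremum norm, so (6) follows.

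Let $g=\mathsf G_{V_r+V_{2k}-V_t}\phi$, and split a unit vector $b$ by $\Pi$. The stable part is handled by the Lipschitz bound. For the other part, apply (4) and (5) to the factor $\mathsf G_{V_{2k}-V_k}$, and (6) to the remaining factor. We obtain
$$
\|\partial_{A^rb}\,g\|_\infty\lesssim\rho^r+\chi\,\bar m_\tau/\sqrt\tau . \tag{7}
$$

*Step 3: summation.* Use the filtration generated by the pairs $(w_s,\eta_s)$. At time $s=t-r$, the conditional mean of $Y_t$ is $g(z_t+A^rX_s)$. By (7), the $s$-th martingale increment of $Y_t$ has $L^2$ norm at most a constant times $\rho^{t-s}+\chi\bar m_{\tau_t}/\sqrt{\tau_t}$. This also holds for $s=t$, since $\phi$ is bounded. Hence
$$
\operatorname{Var}\sum_tc_tY_t\lesssim\sum_s\Big(\sum_{t\ge s}|c_t|\rho^{t-s}\Big)^2+\chi\sum_s\Big(\sum_{t\ge s}\frac{|c_t|\bar m_{\tau_t}}{\sqrt{\tau_t}}\Big)^2 .
$$
Apply Young's inequality to the first sum. For the second, use Hardy's inequality in the form $\sum_s(\sum_{t\ge s}a_t/t)^2\le4\sum_ta_t^2$. ∎

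*Proof of Theorem 4.1.* By controllability, $d_t$ can be prescribed freely at the multiples of $n$. Divide these times into consecutive groups of $p$, so that group $j$ ends at time $npj$. Assign to group $j$ an integer $\tau(j)\ge npj$.

Within that group, let $z_t$ run through the $p$ offsets that Lemma 2.2(iii) selects for the range of $\mu_{2K\tau(j)}$. Set $d_t=z_t+\eta_t$, with $\tau_t=\tau(j)$. Lemma 4.2 and Lemma 2.2(iii), after rescaling the weights, give $\mathbb E\,\mathcal E_T(\ell,u)\lesssim Q_T^\circ(\ell)$, where
$$
Q_T(\vartheta)=\sum_{j\le T/(np)}\frac{m_{2K\tau(j)}(\vartheta)^2}{1+\chi j^2\bar m_{\tau(j)}^2/\tau(j)} .
$$
Let $R\ge2Knp$ be a power of two.

(i) Take $\tau(j)=npj$. Since $\chi=0$ and $m_t$ is nonincreasing, $S_T(\vartheta)\le RL^2|\vartheta|^2+RQ_T(\vartheta)$. Lemma 2.2 supplies the matching lower bound and the criterion.

(iii) Take $\tau(j)=npj^2$. The denominators are bounded and $2K\tau(j)\le(Rj)^2$. Hence $\widetilde S_T(\vartheta)\lesssim|\vartheta|^2+Q_T(\vartheta)$.

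(iv) If $\sum\bar m_t^2<\infty$, Lemma 2.2(ii) shows that no nonzero functional is learnable. Conversely, suppose that none is learnable, and take $\tau(j)=npj$. By Lemma 2.2(iv), $Q_\infty$ is finite everywhere. With $N(t)=t\bar m_t^2$, we get
$$
\infty>\sum_iQ_\infty(e_i)\gtrsim\sum_j\frac{\bar m_{Rj}^2}{1+j\bar m_j^2}\gtrsim\sum_{t\in\mathbb D}\frac{N(2Rt)}{1+N(t)} .
$$
Thus $N(2Rt)\le(1+N(t))/2$ for large dyadic $t$, so $N$ is bounded on $\mathbb D$. The same display then gives $\sum_{t\in\mathbb D}N(t)<\infty$, and hence $\sum\bar m_t^2<\infty$.

(ii) Choose $f\ne0$ with $f^\top A=\lambda f^\top$ and $|\lambda|=1$, taking $f$ real if $\lambda$ is real. Put $\xi(x)=\operatorname{Re}f^\top x$, $\zeta_t=f^\top X_t$ and $\xi_t=\xi(X_t)$. Summing a geometric series shows that, for some $b>0$,
$$
\operatorname{Var}\xi_t=bt+O(1),\qquad|\mathbb E\zeta_s\xi_t|=b\min\{s,t\}+O(1).
$$
For $j\ge1$, let $\omega_j=2^{-10^j}$ and $T_j=\omega_j^{-3/2}$. Define
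$$
\phi_1=\sum_j2^{-j}\cos(\omega_j\xi),\qquad\phi_2=\sum_j2^{-j}\omega_j^{0.9}\cos(\omega_j\xi).
$$
A supremum norm dominates each Fourier coefficient. Therefore $S_\infty(\vartheta)\gtrsim4^{-j}\omega_j^{-2}|\vartheta_1+\vartheta_2\omega_j^{0.9}|^2$ for every $j$, and this is unbounded when $\vartheta\ne0$.

We apply Lemma 2.2(ii) with $Z=(Z_1,1)$, where
$$
Z_1=\sum_i\omega_i^{-1.1}\,\frac{|\zeta_{T_i}|^2-\mathbb E|\zeta_{T_i}|^2}{(bT_i)^2}.
$$
The $i$-th term has $L^2$ norm $O(\omega_i^{0.4})$, so $Z$ is square-integrable and $\mathbb EZ=e_2$. Put $\kappa_i(t)=|\mathbb E\zeta_{T_i}\xi_t|^2/(bT_i)^2$. Two Gaussian integrations by parts give
$$
m_t(Z)\lesssim\sum_je^{-b\omega_j^2t/2}\Big(\omega_j^{0.9}|1-\kappa_j(t)|+\sum_{i\ne j}\omega_j^2\omega_i^{-1.1}\kappa_i(t)\Big).
$$
We have $\kappa_i(t)\lesssim\min\{1,t^2/T_i^2\}$, and $|1-\kappa_i(t)|\lesssim1/T_i$ for $t\ge T_i$. Up to constants, the $\ell^2$ norm in $t$ of the term indexed by $(i,j)$ is thus at most

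- $\omega_j^{0.9}\big(T_j^{1/2}+(\omega_jT_j)^{-1}\big)\lesssim\omega_j^{0.15}$ if $i=j$;
- $\omega_j\omega_i^{-1.1}\le\omega_j^{0.89}$ if $i<j$;
- $\omega_i^{1.9}\omega_j^{-3}\le\omega_i^{1.6}$ if $i>j$.

These bounds are summable over $(i,j)$. Hence $\sum_tm_t(Z)^2<\infty$, and $e_2$ is not learnable. ∎

## 5. Nonlinear Estimators

Keep the setting of Section 4. An integrable basis has $\bar m_t\lesssim(\det V_t)^{-1/2}$, so for the planar integrator no nonzero functional is learnable. One might blame the affine restriction, since an undriven planar walk returns to every disc infinitely often. The next result shows that, for localized bases, the floor remains for all estimators.

**Theorem 5.1 (Inconsistency of every estimator).** Suppose that the $v_t$ are i.i.d. Gaussian, the prior has no atoms, and $\phi$ vanishes outside a set $\mathcal K$ of finite Lebesgue measure. Suppose also that $\det V_t\gtrsim t^2$. Then there is $\varepsilon>0$ such that
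$$
\mathbb E|\hat\theta-\theta|^2\ge\varepsilon
$$
for every horizon, every open-loop input and every measurable estimator $\hat\theta$.

The determinant condition holds for integrators of dimension at least two, and whenever $A$ has spectral radius above one. The measurement noise may be arbitrarily small. The closest related result is the irrelevance of disorder at all temperatures for pinning models with loop exponent one [1]. That result concerns a homogeneous renewal process, whereas the visits under a general input have no renewal structure.

For a finite set $S=\{s_1<\dots<s_r\}$ of positive integers, put $g(S)=\prod_i(s_i-s_{i-1})$, where $s_0=0$.

**Lemma 5.2 (Sparsity of visits).** Let $\mathcal V$ be an adapted random set of positive integers with $\mathbb P(t\in\mathcal V\mid\mathcal F_s)\le a/(t-s)$ for $0\le s<t$. For each $\Lambda>0$ there is $C=C(a,\Lambda)$ such that, with probability at least $3/4$,
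$$
g(S)\ge e^{\Lambda|S|-C}\quad\text{for all finite }S\subset\mathcal V .
$$

### 5.1. Technical Proofs

*Proof of Lemma 5.2.* Let $N$ count the elements of $\mathcal V$ in $(s,s+e^\lambda]$, where $s$ is a stopping time and $\lambda\ge1$. Iterating the hypothesis gives $\mathbb E\binom Nr\le(2a\lambda)^r$. Hence $\mathbb E(1+1/(4a\lambda))^N\le2$, and
$$
\mathbb P(N\ge M\lambda)\le2e^{-cM},\qquad c=\log(1+1/(4a)). \tag{8}
$$

Let $T_1<T_2<\cdots$ enumerate $\mathcal V$, with value $\infty$ once it is exhausted. For a large integer $k$, put $M=\lceil\sqrt k\rceil$. Call a finite $T_i$ *crowded* if $T_{i+M2^j}\le T_i+\exp(2^j)$ for some $1\le j\le k$. By (8) and Markov's inequality, the following hold outside an event of probability $2(k^3+1)e^{-cM}$:

- at most $4^k/k^2$ of the first $4^k$ visits are crowded;
- $T_{4^{k-1}}>\exp(4^{k-1}/M)$.

The exceptional probabilities are summable. For $k_0$ large in terms of $a$ and $\Lambda$, both properties hold for all $k\ge k_0$ with probability at least $3/4$. We work on this event.

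Let $S\subset\mathcal V$ have $r$ elements, the last being $T_i$ with $4^{k-1}<i\le4^k$. If $k<k_0$, the choice $C=\Lambda4^{k_0}$ suffices. If $k\ge k_0$ and $r\le2\cdot4^k/k^2$, the largest gap alone gives
$$
\log g(S)\ge4^{k-1}/M-k\log4\ge\Lambda r .
$$

In the remaining case, at least $r/2$ elements of $S$ are uncrowded. Fix $k/2\le j\le k$. Since $M2^k\le r/4$, at least $r/4$ of them are followed by $M2^j$ further elements of $S$. For each such element, the next $M2^j$ gaps sum to more than $\exp(2^j)$, so one of them exceeds $\exp(2^{j-1})$. Each gap is counted at most $M2^j$ times. Thus at least $r/(4M2^j)$ gaps have logarithm above $2^{j-1}$.

Since $x\ge\sum_j2^{j-2}\mathbf 1\{x\ge2^{j-1}\}$ for $x\ge0$, summing over $j$ gives $\log g(S)\ge rk/(32M)\ge\Lambda r$. ∎

*Proof of Theorem 5.1.* Given $\mathcal F_s$, the state $x_t$ is Gaussian with covariance $V_{t-s}$. Hence $\mathcal V=\{t\ge1:x_t\in\mathcal K\}$ satisfies Lemma 5.2, with $a$ independent of the input. In particular, $\mathbb P(S\subset\mathcal V)\le a^{|S|}/g(S)$.

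Choose $R$ with $\mathbb P(|\theta|>R)\le1/4$, and put $\kappa=\exp(R^2L^2/\sigma_v^2)-1$. Choose $\Lambda$ so that $\kappa a^2e^{-\Lambda/2}\sum_{j\ge1}j^{-3/2}\le1/2$. Let $\mathcal G$ be the event of Lemma 5.2.

Let $\mathbb Q$ be the law of $(v_1,\dots,v_T)$. For fixed $|\theta|\le R$, let $W_\theta$ be the density with respect to $\mathbb Q$ of the law of the data restricted to $\mathcal G$. With $\mathcal V'$ an independent copy of $\mathcal V$, the Gaussian likelihood formula gives
$$
\mathbb E_{\mathbb Q}W_\theta^2\le\mathbb E\big[\mathbf 1_{\mathcal G}(1+\kappa)^{|\mathcal V\cap\mathcal V'\cap[1,T]|}\big]
\le\sum_{S:\ g(S)\ge e^{\Lambda|S|-C}}\frac{(\kappa a^2)^{|S|}}{g(S)^2}\le2e^{C/2}.
$$
The last step uses $g(S)^{-2}\le e^{C/2-\Lambda|S|/2}g(S)^{-3/2}$ and sums over the gaps.

Under the product of the prior and $\mathbb Q$, the estimate is independent of $\theta$. Cauchy–Schwarz therefore yields
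$$
\mathbb P(|\hat\theta-\theta|\le\delta)\le\tfrac12+\Big(2e^{C/2}\sup_z\mathbb P(|\theta-z|\le\delta)\Big)^{1/2}.
$$
Since the prior has no atoms, the right side is at most $3/4$ for some $\delta>0$. Take $\varepsilon=\delta^2/4$. ∎

## 6. Analytical Benchmarks

Here $A=I$ unless stated otherwise, and constants may depend on the basis.

**Benchmark 1: the size of the Fourier floor.** Consider the basis of [13], consisting of $1$ and the functions $2\cos\langle f_i,x\rangle$. Assume that there is at least one frequency, and that the frequencies are nonzero and distinct up to sign. For $w_t\sim\mathcal N(0,\sigma^2I)$ with $0<\sigma\le1$,
$$
J_T^\star\asymp T^{-1}+\sigma^{4/3},\qquad\text{uniformly in }T\text{ and }\sigma .
$$

To see this, note that the basis functions are even and linearly independent. For each unit $\vartheta$ there is thus a symmetric $\nu$ with $\int\phi\,d\nu=\vartheta$ and $\|\nu\|\lesssim1$. The components of $\phi_\nu(x)$ are $\vartheta_i\cos\langle f_i,x\rangle$, with frequency zero for the constant. Hence $\operatorname{Var}\phi_\nu(X_t)\lesssim t^2\sigma^4$, and $\operatorname{cap}_t(\vartheta)\gtrsim t$ for $t\le\sigma^{-4/3}$.

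Conversely, let $e$ be the coordinate vector of the frequency $f_1$. Put $G=\langle f_1,X_t\rangle$ and $s=\operatorname{Var}G$. The vector $Z=(1+(G^2-s)/s^2)e$ has $m_t(Z)=0$ and $\operatorname{Var}Z=2/s^2$. Lemma 3.2, applied to this $Z$ and to the constant $e$, gives $\operatorname{cap}_t(e)\lesssim\min\{t,t^{-2}\sigma^{-4}\}$. Theorem 3.1 now proves the claim.

The same computation applies to the single function $\cos x$, for which $S_\infty\asymp\sigma^{-2}$. Hence the exponent $2/3$ in Theorem 3.3 is sharp.

**Benchmark 2: rare large disturbances.** Let $\phi=\cos x$. Let $w_t$ equal $\pm\pi$ with probability $\epsilon/2$ each and zero otherwise, where $\epsilon\le1/4$. Then $\bar m_t=(1-2\epsilon)^t$ and $S_\infty\asymp1/\epsilon$. Every $\phi_\nu(X_t)$ has the form $\alpha\cos X_t$ with $|\alpha|\le\|\nu\|$. Therefore
$$
\operatorname{cap}_t(1)=\frac{\bar m_t^2}{1/t+1-\bar m_t^2}\le\min\Big\{t,\frac1{4\epsilon t}\Big\}.
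$$
Thus $J_T^\star\gtrsim\sqrt\epsilon$ for all $T$, and the exponent $1/2$ is sharp.

**Benchmark 3: radial bases.** Let the process noise be standard Gaussian. Whenever $\bar m_t\lesssim t^{-1/2}$, Lemma 3.2 gives $|\vartheta|^2+C_T(\vartheta)\asymp|\vartheta|^2+S_T(\vartheta)$.

On the line, suppose that $\int(1+|x|)|\phi|<\infty$ and $\ell=\int\phi\ne0$, as for Gaussian bumps. Then
$$
m_t(\vartheta)=\frac{|\langle\ell,\vartheta\rangle|}{\sqrt{2\pi t}}+O\Big(\frac{|\vartheta|}t\Big).
$$
Up to scale, exactly one functional is learnable, namely the integral of the output map. Its optimal error has order $1/\log T$.

In the plane, the inverse multiquadric $(1+|x|^2)^{-1/2}$ has $\bar m_t\asymp t^{-1/2}$. Its amplitude is learnable, with $J_T^\star\asymp1/\log T\asymp1/S_T$. This shows that the lower bound in Theorem 3.3 is attained.

**Benchmark 4: one function can hide another.** Let $n=1$ and $w_t\sim\mathcal N(0,1)$. Each of $\tanh x$ and $\operatorname{sech}^2x$ is learnable alone, and so is every nonzero combination of them, by Theorem 3.3. The pair is not learnable. Indeed, integration by parts shows that $Z=(-X_t/t,1)$ has $m_t(Z)=0$, so $\operatorname{cap}_t(e_2)\le1/t$.

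The same mechanism shows that $t^2$ in Theorem 4.1(iii) cannot be replaced by $t^\beta$ for any $\beta\in[1,2)$. Choose $1/2<\gamma<1/\beta$, let $\omega_j=2^{-10^j}$, and put
$$
\phi_1=\sum_j2^{-j}\cos(\omega_jx),\qquad\phi_2=\sum_j2^{-j}\omega_j^\gamma\sin(\omega_jx).
$$
For every unit $\vartheta$ and every $j$, we have $\sum_tm_{\lceil t^\beta\rceil}(\vartheta)^2\gtrsim4^{-j}\omega_j^{2\gamma-2/\beta}$, so the series diverges.

For $\omega_j^{-1}\le t<\omega_{j+1}^{-1}$, the choice $Z=(\omega_j^{\gamma-1}X_t/t,1)$ cancels the frequency $\omega_j$. The other frequencies leave $m_t(Z)\le\omega_{j+1}^\gamma+t\exp(-t^{0.8}/2)$. By Lemma 3.2,
$$
\operatorname{cap}_t(e_2)\le\omega_j^{2\gamma-2}/t+2t\,\omega_{j+1}^{2\gamma}+2t^3e^{-t^{0.8}} .
$$
Summing over dyadic times gives $C_\infty(e_2)\lesssim1+\sum_j\omega_j^{2\gamma-1}<\infty$. The basis is therefore not learnable.
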